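# Imitation without Resets: Optimal Use of Demonstrations under General Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

In a tabular Markov decision process with horizon $H$, a learner that interacts with the environment can imitate a deterministic expert to accuracy $\epsilon$ from order $H^{3/2}/\epsilon$ demonstrations. We prove that this rate holds for arbitrary policy and reward classes, answering a question of Xu et al. (2024). The number of demonstrations scales with the geometric mean of the complexities of the two classes, which is optimal. The expert may be far from optimal, and the learner has no model of the dynamics and no ability to reset. It uses only ordinary episodes and a black-box reinforcement learning algorithm. Our method, *recalibrated replay*, corrects the returns of a cloned policy with a baseline that is made nearly unbiased for all candidate experts at once. For estimating the expert's returns, it attains the optimal trade-off between demonstrations and episodes up to one logarithm. We also determine the minimax rates for stochastic experts, again up to one logarithm. For these experts, matching a learner that can reset may take exponentially many episodes.

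## 1 Introduction

In many sequential decision problems, good behavior is easier to demonstrate than to specify through a reward. Demonstrations take an expert's time, whereas running the learner's own policy is often cheap. A basic question is how many demonstrations such cheap episodes can save.

There are two classical approaches. Behavior cloning fits the expert's actions by supervised learning (Ross and Bagnell, 2010). Suppose that a deterministic expert belongs to a policy class of complexity $d_1$ at each step. Then cloning needs order $H^2d_1/\epsilon$ demonstrations (Rajaraman et al., 2020; Foster et al., 2024). Adversarial imitation instead estimates the expert's return under every candidate reward, and uses reinforcement learning (RL) to match the estimates (Abbeel and Ng, 2004; Syed and Schapire, 2007; Ho and Ermon, 2016). For a reward class of complexity $d_2$ at each step, it needs order $H^2d_2/\epsilon^2$ demonstrations (Xu et al., 2024).

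In tabular problems, both bounds can be improved. Rajaraman et al. (2020) achieve order $H^{3/2}/\epsilon$ with known transitions, and Rajaraman et al. (2021a) show that this is optimal for guarantees that hold with high probability. Xu et al. (2023) extend the upper bound to unknown transitions. The gain comes from *replay*: wherever the expert's actions are already known, the learner can generate further expert-like trajectories itself.

### 1.1 Replay beyond Tabular Problems

Xu et al. (2024) leave open whether the $H^{3/2}/\epsilon$ rate can be attained with general function approximation. Existing extensions of replay need distributional assumptions. Rajaraman et al. (2021b) treat linear experts under conditions on the feature distribution. Swamy et al. (2022) require a margin condition and accurate estimation of the expert's parameters.

Two obstacles arise in general. First, a cloned policy may be correct on almost every trajectory although almost no state can be certified as one where it is correct. Second, states in a large space do not recur. A learner without resets cannot return to a demonstrated state to find out what its own action would have done there.

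### 1.2 Recalibrated Replay: Removing Bias without Learning Values

We overcome both obstacles without certifying states or learning a value function. Our results are as follows.

- **An optimal reduction to RL.** Whenever RL is possible for mixtures of the candidate rewards, $\tilde O(H^{3/2}\sqrt{d_1d_2}/\epsilon)$ demonstrations of a deterministic expert suffice (Corollary 1). This is optimal even with known dynamics.
- **The value of an episode.** For estimating the expert's returns, we need no assumption on the dynamics. We find the minimax error as a function of the numbers of demonstrations and episodes, up to one logarithm (Theorems 1 and 3).
- **When resets matter.** Resets do not improve the rate for deterministic experts. They improve it polynomially for stochastic experts, even for experts that randomize only among equivalent actions (Theorems 4 and 5).

Table 1 summarizes the rates.

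| Expert | Episodes only | Resets or known dynamics |
|---|---|---|
| Deterministic | $\sqrt{dk}/n$ | $\sqrt{dk}/n$ |
| Stochastic | $\min\{\sqrt{k/n},\ \sigma\sqrt{k/n}+d/n\}$ | $\sigma\sqrt{k/n}+\sqrt{dk}/n$ |

*Table 1. Minimax imitation gap with $n$ demonstrations, $2^d$ policies and $2^k$ rewards with totals in $[0,1]$, for $k\le d\le n$. The learner has an RL algorithm and a sufficiently large polynomial budget of interactions. The quantity $\sigma^2$ bounds the variance due to the expert's own randomization (Section 4.2). The entries are tight up to constants, except for a logarithm in the term $d/n$.*

## 2 A Review of Imitation Learning and Replay Estimators

### 2.1 The Imitation Learning Model

Consider a Markov decision process (MDP) with finite but arbitrarily large state and action spaces, horizon $H$, and unknown dynamics. A trajectory is $\tau=(s_1,a_1,\dots,s_H,a_H)$, and $\tau_h=(s_1,a_1,\dots,s_h)$ is its prefix before the $h$th action. A policy maps prefixes to distributions over actions. For a function $f$ of the trajectory, let $J_f(\pi)=\mathbb E_\pi f(\tau)$.

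The learner receives $n$ independent trajectories of an expert $\pi^\star$, which belongs to a known finite class $\Pi$. We take $n$ even. In an *episode*, the learner runs a policy of its choice from the initial distribution. With *resets*, it may also start from any prefix it has seen, including those in the demonstrations. It cannot query the expert.

Let $\mathcal R$ be a known finite class of candidate rewards, and write $r(\tau)$ for the total reward along $\tau$. The goal is to find a policy with small
$$\mathrm{Gap}(\pi)=\max_{r\in\mathcal R}\{J_r(\pi^\star)-J_r(\pi)\}.$$
Infinite reward classes are handled by passing to a net in the supremum norm.

We fix a finite class $\mathcal F$ of $[0,1]$-valued functions of the trajectory and a number $B$ such that every $r\in\mathcal R$ lies in $B\cdot\mathrm{conv}(\mathcal F)$. If total rewards lie in $[0,1]$, we can take $\mathcal F=\mathcal R$ and $B=1$. If $\mathcal R=\mathcal R_1\times\dots\times\mathcal R_H$ with per-step rewards in $[0,1]$, we take $\mathcal F=\bigcup_h\mathcal R_h$ and $B=H$. For a failure probability $\delta$, put
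$$d_\Pi=\log(8|\Pi|/\delta),\qquad d_{\mathcal F}=\log(8|\mathcal F|/\delta).$$
The symbols $\lesssim$ and $\gtrsim$ hide universal constants.

### 2.2 Connection to Replay Estimators

Split the demonstrations into halves $\mathcal D_1$ and $\mathcal D_2$, and clone a policy $\hat\pi$ from $\mathcal D_1$. The standard estimators of $J_f(\pi^\star)$ essentially have the form
$$\mathbb E_{\hat\pi}[W(\tau)f(\tau)]+\frac2n\sum_{\tau\in\mathcal D_2}(1-W(\tau))f(\tau),\tag{1}$$
where $W(\tau)\in[0,1]$ measures how far the clone is trusted on $\tau$.

- Behavior cloning corresponds to $W=1$. For a deterministic expert, its error is of order $d_\Pi/n$.
- Adversarial imitation corresponds to $W=0$. Its error is of order $\sqrt{d_{\mathcal F}/n}$.
- Rajaraman et al. (2020, 2021b) let $W$ indicate that the expert's action is certain at every visited state. Swamy et al. (2022) use a soft version of this indicator.

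The last choice works when the uncertain states are rare. They need not be. If many policies in $\Pi$ deviate from $\hat\pi$, each on its own small set of states, then nearly every state can be contested by a policy consistent with the data.

### 2.3 Methodological Contribution

Our estimator differs from (1) in two ways.

1. **Correction at observed deviations.** A demonstration contributes only if it actually departs from the clone. The variance is then governed by the cloning error, however large the uncertain region is.
2. **Recalibration against the policy class.** The correction subtracts a baseline, and an inaccurate baseline creates bias. We write this bias as an expectation under the clone that involves the expert only through its identity in $\Pi$. The learner's own episodes can therefore make it small for every candidate expert.

## 3 Our Method: Recalibrated Replay

Throughout this section, all policies in $\Pi$ are deterministic. Proofs are in Appendix B.

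### 3.1 The Ideal Baseline

Let $T_\pi(\tau)$ be the first $h$ with $\pi(\tau_h)\ne a_h$, and let $T_\pi(\tau)=\infty$ if there is none. Fix $f\in\mathcal F$. For a *baseline* $v$ mapping prefixes to $[0,1]$, define
$$Z_\pi^v(\tau)=\begin{cases}f(\tau)-v(\tau_{T_\pi(\tau)}),&T_\pi(\tau)<\infty,\\0,&\text{otherwise.}\end{cases}$$

**Lemma 1.** *For every baseline $v$,*
$$J_f(\pi^\star)=J_f(\hat\pi)+\mathbb E_{\pi^\star}Z^v_{\hat\pi}-\mathbb E_{\hat\pi}Z^v_{\pi^\star}.\tag{2}$$
*Moreover, $\mathbb P_{\pi^\star}(T_{\hat\pi}<\infty)=\mathbb P_{\hat\pi}(T_{\pi^\star}<\infty)$. We denote this probability by $p$.*

The first term in (2) can be estimated from episodes. The second can be estimated from $\mathcal D_2$, with variance at most $p$ per demonstration. The third is a bias that we cannot observe, since we do not know where the expert would depart from our own episodes.

The bias vanishes for the ideal baseline $v(\tau_h)=\mathbb E_{\hat\pi}[f\mid\tau_h]$. Without resets or a model, this function may be impossible to learn. However, we need much less. It is enough that $\mathbb E_{\hat\pi}Z^v_\pi$ be small for each $\pi\in\Pi$. These constraints are linear in $v$, and each can be tested on episodes of $\hat\pi$.

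### 3.2 Recalibration: An Implementation from Episodes

For a prefix $\tau_h$, let $c_\pi(\tau_h)=1$ if $\pi$ and $\hat\pi$ agree at $\tau_1,\dots,\tau_{h-1}$ and disagree at $\tau_h$. Otherwise let $c_\pi(\tau_h)=0$.

---

**Algorithm 1: Recalibrated replay**

**Step 1:** Choose any $\hat\pi\in\Pi$ that agrees with all actions in $\mathcal D_1$.

**Step 2:** Run $m\ge n$ episodes $\tau^1,\dots,\tau^m$ of $\hat\pi$, and set $\eta=\frac12\sqrt{n/m}$. Carry out Steps 3 and 4 for each $f\in\mathcal F$.

**Step 3:** Set $w_1(\pi,\zeta)=1$ for all $\pi\in\Pi$ and $\zeta\in\{\pm1\}$. For $t=1,\dots,m$, let
$$v_t(x)=\mathbf 1\Big\{\sum_{\pi,\zeta}w_t(\pi,\zeta)\,\zeta\,c_\pi(x)>0\Big\},\qquad w_{t+1}(\pi,\zeta)=w_t(\pi,\zeta)\big(1+\eta\zeta Z_\pi^{v_t}(\tau^t)\big).$$

**Step 4:** With $\bar v=\frac1m\sum_t v_t$, output
$$\hat J_f=\frac1m\sum_{t=1}^m f(\tau^t)+\frac2n\sum_{\tau\in\mathcal D_2}Z_{\hat\pi}^{\bar v}(\tau).$$

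---

**Theorem 1.** *For every MDP and every $\pi^\star\in\Pi$, with probability at least $1-\delta$,*
$$\max_{f\in\mathcal F}|\hat J_f-J_f(\pi^\star)|\le\frac{3\sqrt{d_\Pi d_{\mathcal F}}+5d_{\mathcal F}}{n}+\frac{4d_\Pi}{\sqrt{nm}}+\sqrt{\frac{d_{\mathcal F}}m}.$$

The theorem does not assert that $\bar v$ approximates a value function. Only the averages in (2) are controlled, which is why no assumption on the dynamics is needed.

The cardinality of $\Pi$ can be replaced by a growth function. Let $\Gamma(N)$ be the largest number of distinct vectors $(T_\pi(\tau^1),\dots,T_\pi(\tau^N))$, $\pi\in\Pi$, over all choices of $N$ trajectories.

**Proposition 1.** *A modification of Algorithm 1 that uses $2m$ episodes satisfies Theorem 1, up to a constant factor, with $d_\Pi=\log(8\Gamma(2m)/\delta)$.*

### 3.3 From Estimates to a Policy

To match the estimates, the learner must be able to optimize a reward that it knows.

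**Assumption 1.** There is an algorithm that, given $r\in\mathrm{conv}(\mathcal R)$ and $\epsilon,\delta>0$, uses $m_{\rm RL}(\epsilon,\delta)$ episodes and returns a policy $\pi$ such that $J_r(\pi)\ge\max_{\pi'\in\Pi}J_r(\pi')-B\epsilon$ with probability at least $1-\delta$.

The assumption holds with polynomial $m_{\rm RL}$ for linear MDPs (Jin et al., 2020). It also holds given a Bellman-complete value class with small Bellman eluder dimension (Jin et al., 2021) or generalized eluder coefficient (Zhong et al., 2022). For convex reward classes, the latter is the setting of Xu et al. (2024).

The next result is the game-theoretic reduction of Syed and Schapire (2007), stated in the form we need.

**Theorem 2.** *Let Assumption 1 hold, and suppose that $\max_f|\hat J_f-J_f(\pi^\star)|\le\alpha$. Let $K=\lceil8\epsilon^{-2}\log(|\mathcal R|/\delta)\rceil$. Using $K(1+m_{\rm RL}(\epsilon,\delta/K))$ episodes, and without knowing $\alpha$, one can find a policy with gap at most $2B(\alpha+\epsilon)$ with probability at least $1-2\delta$.*

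**Corollary 1.** *Under Assumption 1, a gap of $4B\epsilon$ is attained with probability at least $1-3\delta$ from*
$$n=O\big(\sqrt{d_\Pi d_{\mathcal F}}/\epsilon\big)$$
*demonstrations and $O(d_\Pi^{3/2}/\epsilon+d_{\mathcal F}/\epsilon^2)$ episodes in addition to those of Theorem 2. In particular, suppose that $\Pi$ and $\mathcal R$ are products of per-step classes with log-cardinalities at most $d_1$ and $d_2$. Then a gap of $\epsilon$ is attained from $\tilde O(H^{3/2}\sqrt{d_1d_2}/\epsilon)$ demonstrations.*

When $d_{\mathcal F}\le d_\Pi\le n$, the resulting rate is $\sqrt{d_{\mathcal F}/d_\Pi}$ times that of cloning and $\sqrt{d_\Pi/n}$ times that of adversarial imitation.

**Example 1 (Linear experts).** Suppose that the expert maximizes $\langle\theta_h,\phi_h(s,a)\rangle$ over $a\in\mathcal A$, with $\theta_h\in\mathbb R^{d_1}$ and a fixed rule for ties. Its choices at $N$ states are determined by the signs of at most $N|\mathcal A|^2$ linear forms in $\theta_h$. Hence $\log\Gamma(N)=O(Hd_1\log(N|\mathcal A|))$. By Proposition 1, the bound $\tilde O(H^{3/2}\sqrt{d_1d_2}/\epsilon)$ holds under Assumption 1 with no condition on margins or on the feature distribution.

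## 4 How Far Can Replay Go? Minimax Rates in Three Scenarios

In this section, $1\le k\le d\le n\le m$ are integers, $|\Pi|\le2^d$ and $|\mathcal F|\le2^k$. The *estimation risk* is $\mathbb E\max_f|\hat J_f-J_f(\pi^\star)|$. A lower bound means that there are classes such that every learner incurs the stated loss for some MDP and expert. Proofs are in Appendix C.

### 4.1 Deterministic Experts

**Theorem 3.** *(a) For deterministic experts, the minimax estimation risk $\mathfrak M$ with $n$ demonstrations and $m$ episodes satisfies*
$$\min\Big\{\sqrt{\frac kn},\ \frac{\sqrt{dk}}n+\frac{d}{\sqrt{nm}\,\log(en)}+\sqrt{\frac km}\Big\}\lesssim\mathfrak M\lesssim\min\Big\{\sqrt{\frac kn},\ \frac{\sqrt{dk}}n+\frac d{\sqrt{nm}}+\sqrt{\frac km}\Big\}.$$

*(b) Let $H$ be even, and let $d_1,d_2$ be positive integers with $d_2\le d_1H/2\le n$. For product classes with $|\Pi_h|\le2^{d_1}$ and $|\mathcal R_h|\le2^{d_2}$, the expected gap is $\gtrsim H^{3/2}\sqrt{d_1d_2}/n$, even with known dynamics.*

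Part (a) shows that the cost $d/\sqrt{nm}$ of recalibration is intrinsic. Part (b) extends the construction of Rajaraman et al. (2021a) and shows that Corollary 1 is optimal up to logarithms. Taking $d_1H$ of order $n$ gives a lower bound of order $H\sqrt{d_2/n}$. Some restriction on the expert, such as a policy class, is therefore necessary for any $1/\epsilon$ rate. In tabular problems this restriction is implicit in the number of states.

### 4.2 Stochastic Experts

For a policy $\pi$, let $V_h^\pi$ and $Q_h^\pi$ be the expected values of $f$ when $\pi$ is run from $\tau_h$ and from $(\tau_h,a_h)$, respectively. Following Foster et al. (2024), define
$$A_h^\pi=Q_h^\pi-V_h^\pi,\qquad\sigma_f^2(\pi)=\mathbb E_\pi\sum_{h=1}^H(A_h^\pi)^2.$$
This is the part of the variance of $f$ caused by the policy's own randomization. Suppose that $\sigma_f(\pi^\star)\le\sigma\le1$ for all $f\in\mathcal F$.

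**Theorem 4.** *Let $\Pi$ be any finite class of stochastic policies containing $\pi^\star$. The following bounds on $\max_f|\hat J_f-J_f(\pi^\star)|$ are attained with probability at least $1-\delta$, without knowledge of $\sigma$ or $\delta$.*

*(a) With $O(H^2n^2)$ runs and resets, the error is*
$$\lesssim\sigma\sqrt{\frac{d_{\mathcal F}}n}+\frac{\sqrt{d_\Pi d_{\mathcal F}}+d_{\mathcal F}}n.$$

*(b) With $2n^4$ episodes and no resets, the error is*
$$\lesssim\sigma\sqrt{\frac{d_{\mathcal F}}n}+\frac{d_\Pi+d_{\mathcal F}}n.$$

Theorem 2 turns both bounds into bounds on the gap. For comparison, the leading term for cloning is $\sigma\sqrt{d_\Pi/n}$ (Foster et al., 2024). The next result shows that the difference between (a) and (b) is unavoidable.

**Theorem 5.** *Let $\mathcal R=\mathcal F$. The following lower bounds hold for both the estimation risk and the expected gap, on instances that satisfy Assumption 1 with $m_{\rm RL}=0$.*

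*(a) With known dynamics, the loss is $\gtrsim\sigma\sqrt{k/n}+\sqrt{dk}/n$. The second term already arises for deterministic experts.*

*(b) With $m$ episodes and no resets, the loss is*
$$\gtrsim\min\Big\{\sqrt{\frac kn},\ \sigma\sqrt{\frac kn}+\frac d{n\log(2m)}\Big\}.$$

For example, take $\sigma=0$, $k=1$ and $d=\lfloor\sqrt n\rfloor$. With resets, the error is of order $n^{-3/4}$. Without them it is $\gtrsim n^{-1/2}/\log(2m)$, so matching the first rate takes $\exp(\Omega(n^{1/4}))$ episodes. The reason is that a stochastic expert can hide its consequential actions among its random ones. A deterministic expert reveals every departure from the clone.

### 4.3 Hard Exploration

Finally, Assumption 1 cannot simply be dropped. Without it, cloning is nearly optimal even when the reward is known.

**Proposition 2.** *Suppose that $d\ge C\log(2m)$ for a sufficiently large constant $C$. For deterministic experts and a single known reward with values in $[0,1]$, the expected gap with $n$ demonstrations and $m$ episodes is $\gtrsim d/(n\log(2m))$.*

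## 5 Conclusion

For deterministic experts, the tabular $H^{3/2}/\epsilon$ rate extends to arbitrary policy and reward classes whenever RL is possible. The extension needs neither resets nor a model, because the bias of replay can be removed by enforcing one linear constraint per policy. For stochastic experts, resets change the minimax rate.

Three limitations remain. The algorithms keep a weight for every policy, so our guarantees are statistical and not computational. We assume that the expert belongs to the policy class. Finally, we have not optimized the number of episodes in Theorems 2 and 4.

## References

- Abbeel, P. and Ng, A. (2004). Apprenticeship learning via inverse reinforcement learning. *ICML*.
- Blumer, A., Ehrenfeucht, A., Haussler, D. and Warmuth, M. (1989). Learnability and the Vapnik–Chervonenkis dimension. *JACM*.
- Burch, N., Schmid, M., Moravčík, M., Morrill, D. and Bowling, M. (2018). AIVAT: A new variance reduction technique for agent evaluation in imperfect information games. *AAAI*.
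- Cesa-Bianchi, N. and Lugosi, G. (2006). *Prediction, Learning, and Games*. Cambridge University Press.
- Cesa-Bianchi, N., Mansour, Y. and Stoltz, G. (2007). Improved second-order bounds for prediction with expert advice. *Machine Learning*.
- Cuff, P. (2013). Distributed channel synthesis. *IEEE Trans. Inf. Theory*.
- Foster, D., Block, A. and Misra, D. (2024). Is behavior cloning all you need? Understanding horizon in imitation learning. arXiv:2407.15007.
- Gupta, V., Jung, C., Noarov, G., Pai, M. and Roth, A. (2022). Online multivalid learning: Means, moments, and prediction intervals. *ITCS*.
- Hébert-Johnson, Ú., Kim, M., Reingold, O. and Rothblum, G. (2018). Multicalibration: Calibration for the (computationally-identifiable) masses. *ICML*.
- Ho, J. and Ermon, S. (2016). Generative adversarial imitation learning. *NeurIPS*.
- Ji, W., Lei, L. and Zrnic, T. (2025). Predictions as surrogates: Revisiting surrogate outcomes in the age of AI. arXiv:2501.09731.
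- Jin, C., Liu, Q. and Miryoosefi, S. (2021). Bellman eluder dimension: New rich classes of RL problems, and sample-efficient algorithms. *NeurIPS*.
- Jin, C., Yang, Z., Wang, Z. and Jordan, M. (2020). Provably efficient reinforcement learning with linear function approximation. *COLT*.
- Joshi, N., Li, G., Bhandari, S., Kasiviswanathan, S., Ma, C. and Srebro, N. (2025). Learning to answer from correct demonstrations. arXiv:2510.15464.
- Kakade, S. and Langford, J. (2002). Approximately optimal approximate reinforcement learning. *ICML*.
- Kim, M., Kern, C., Goldwasser, S., Kreuter, F. and Reingold, O. (2022). Universal adaptability: Target-independent inference that competes with propensity scoring. *PNAS*.
- Rajaraman, N., Yang, L., Jiao, J. and Ramchandran, K. (2020). Toward the fundamental limits of imitation learning. arXiv:2009.05990.
- Rajaraman, N., Han, Y., Yang, L., Ramchandran, K. and Jiao, J. (2021a). Provably breaking the quadratic error compounding barrier in imitation learning, optimally. arXiv:2102.12948.
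- Rajaraman, N., Han, Y., Yang, L., Liu, J., Jiao, J. and Ramchandran, K. (2021b). On the value of interaction and function approximation in imitation learning. *NeurIPS*.
- Robins, J., Rotnitzky, A. and Zhao, L. (1994). Estimation of regression coefficients when some regressors are not always observed. *JASA*.
- Ross, S. and Bagnell, J. A. (2010). Efficient reductions for imitation learning. *AISTATS*.
- Swamy, G., Rajaraman, N., et al. (2022). Minimax optimal online imitation learning via replay estimation. *NeurIPS*.
- Syed, U. and Schapire, R. (2007). A game-theoretic approach to apprenticeship learning. *NeurIPS*.
- Vovk, V., Takemura, A. and Shafer, G. (2005). Defensive forecasting. *AISTATS*.
- Wyner, A. (1975). The common information of two dependent random variables. *IEEE Trans. Inf. Theory*.
- Xu, T., Li, Z., Yu, Y. and Luo, Z.-Q. (2023). Provably efficient adversarial imitation learning with unknown transitions. *UAI*.
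- Xu, T., Zhang, Z., Chen, R., Sun, Y. and Yu, Y. (2024). Provably and practically efficient adversarial imitation learning with general function approximation. *NeurIPS*.
- Zhong, H., Xiong, W., et al. (2022). GEC: A unified framework for interactive decision making in MDP, POMDP, and beyond. arXiv:2211.01962.
- Zhou, H., Li, S., Braverman, A. and Zhang, W. (2026). Provable benefits of regularization: Fast rates for adversarial imitation learning. arXiv:2609.35698.
- Zinkevich, M., Bowling, M., Bard, N., Kan, M. and Billings, D. (2006). Optimal unbiased estimators for evaluating agent performance. *AAAI*.

## A Relationship with Broader Literature

**Control variates.** Our estimators add a correction from a small, expensive sample to an average over a large, cheap one, as augmented estimators do (Robins et al., 1994). The division into a pilot fit, a learned correction and a held-out evaluation is as in Ji et al. (2025), who call the middle stage recalibration. Their correction has mean zero by design and is learned to reduce variance. Here the two samples come from different policies, so the absence of bias must itself be learned.

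**Multiaccuracy.** The constraints in Section 3.1 are a form of multiaccuracy (Hébert-Johnson et al., 2018). Kim et al. (2022) show that such constraints remove the bias caused by an unknown covariate shift from a known class. Step 3 combines defensive forecasting (Vovk et al., 2005; Gupta et al., 2022) with the multiplicative update of Cesa-Bianchi et al. (2007). Our tests are first-deviation events. Each fires at most once per trajectory, which keeps the horizon out of Theorem 1.

**Agent evaluation.** Sums of advantages give unbiased estimates of differences in value (Kakade and Langford, 2002; Zinkevich et al., 2006; Burch et al., 2018). Lemma 4 uses a stopped version, which stays bounded under every policy.

**Other fast rates.** Joshi et al. (2025) obtain a $1/n$ rate in contextual bandits for optimal demonstrators. Zhou et al. (2026) obtain fast rates for a regularized form of adversarial imitation. We consider the unregularized gap and do not assume that the expert is optimal.

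## B Proofs from Section 3

### B.1 Proof of Lemma 1

Generate $\tau$ from $\pi^\star$ and $\tau'$ from $\hat\pi$, using the same initial state and transitions until the first time $T$ at which the policies choose different actions. Then $T=T_{\hat\pi}(\tau)=T_{\pi^\star}(\tau')$, which proves the second claim.

If $T=\infty$, then $\tau=\tau'$. Otherwise $\tau_T=\tau'_T$. In both cases,
$$Z^v_{\hat\pi}(\tau)-Z^v_{\pi^\star}(\tau')=f(\tau)-f(\tau').$$
Taking expectations gives (2). ∎

### B.2 Proof of Theorem 1

**Cloning.** A policy that deviates from the expert with probability greater than $2d_\Pi/n$ agrees with $\mathcal D_1$ with probability at most $e^{-d_\Pi}$. Thus $p\le2d_\Pi/n$, except with probability $\delta/8$. Condition on such a $\mathcal D_1$.

**The total weight does not increase.** Fix $f$, and let $b_t(x)=\sum_{\pi,\zeta}w_t(\pi,\zeta)\zeta c_\pi(x)$. On an episode of $\hat\pi$, we have $c_\pi(\tau_h)=\mathbf 1\{T_\pi(\tau)=h\}$. Therefore
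$$\sum_{\pi,\zeta}w_t(\pi,\zeta)\,\zeta Z_\pi^{v_t}(\tau^t)=\sum_{h=1}^Hb_t(\tau_h^t)\big(f(\tau^t)-v_t(\tau_h^t)\big)\le0.$$
Indeed, $v_t=1\ge f$ where $b_t>0$, and $v_t=0\le f$ elsewhere. All weights are positive, so $w_{m+1}(\pi^\star,\zeta)\le2|\Pi|$.

**Bias.** Fix $\zeta$. Let $y_t=\zeta Z_{\pi^\star}^{v_t}(\tau^t)$, and let $\mathbb E_t$ denote expectation given the first $t-1$ episodes. We have $|\eta y_t|\le1/2$, and $\mathbb E_ty_t^2\le p$ by Lemma 1. Since $(1+x)^{-1}\le1-x+2x^2$ for $x\ge-1/2$,
$$\mathbb E_t(1+\eta y_t)^{-1}\le\exp(-\eta\,\mathbb E_ty_t+2\eta^2p).$$
Multiplying over $t$ shows that
$$\exp\Big(\eta\sum_t\mathbb E_ty_t-2\eta^2pm\Big)\Big/w_{m+1}(\pi^\star,\zeta)$$
has expectation at most one. By Markov's inequality, except with probability $e^{-d_{\mathcal F}}$,
$$\eta\sum_t\mathbb E_ty_t\le2\eta^2pm+d_\Pi+d_{\mathcal F}.$$
Because $Z^v$ is affine in $v$, the sum equals $m\zeta\,\mathbb E_{\hat\pi}Z_{\pi^\star}^{\bar v}$. Take a union bound over $f$ and $\zeta$. Except with probability $\delta/4$, every $f$ satisfies
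$$|\mathbb E_{\hat\pi}Z_{\pi^\star}^{\bar v}|\le2\eta p+\frac{d_\Pi+d_{\mathcal F}}{\eta m}\le\frac{4d_\Pi+2d_{\mathcal F}}{\sqrt{nm}}.\tag{3}$$

**Sampling error.** The baseline $\bar v$ is independent of $\mathcal D_2$. Each $Z_{\hat\pi}^{\bar v}(\tau)$ lies in $[-1,1]$ and has second moment at most $p$. By Bernstein's inequality, except with probability $\delta/4$, the averages over $\mathcal D_2$ for all $f$ are within
$$\sqrt{\frac{4pd_{\mathcal F}}n}+\frac{8d_{\mathcal F}}{3n}\le\frac{3\sqrt{d_\Pi d_{\mathcal F}}+3d_{\mathcal F}}n$$
of their means. By Hoeffding's inequality, except with probability $\delta/4$, all the episode averages are within $\sqrt{d_{\mathcal F}/m}$ of $J_f(\hat\pi)$.

Substitute these bounds and (3) into (2), and use $m\ge n$. ∎

### B.3 Proof of Proposition 1

We use the following bound of Blumer et al. (1989). Suppose that a class of events has growth function at most $\Gamma$. Then, with probability $1-\delta$, every event in the class that contains none of $N$ independent samples has probability $\lesssim\log(2\Gamma(2N)/\delta)/N$.

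Applied to the events $\{T_\pi<\infty\}$ on $\mathcal D_1$, the bound gives $p\lesssim d_\Pi/n$.

Before Step 2, run $m$ additional episodes of $\hat\pi$. Keep one policy for each vector of deviation times on these episodes, and call the resulting class $\Pi'$. Then $|\Pi'|\le\Gamma(m)$. Applied to the events $\{T_\pi\ne T_{\pi^\star}\}$, the bound gives a policy $\pi'\in\Pi'$ with
$$\mathbb P_{\hat\pi}(T_{\pi'}\ne T_{\pi^\star})\lesssim d_\Pi/m.$$
In particular, $\mathbb P_{\hat\pi}(T_{\pi'}<\infty)\lesssim d_\Pi/n$.

Run Step 3 over $\Pi'$. The proof of (3) applies to $\pi'$, up to constants. Replacing $\pi'$ by $\pi^\star$ changes the bias by $O(d_\Pi/m)$, which is $O(d_\Pi/\sqrt{nm})$. The rest of the proof is unchanged. ∎

### B.4 Proofs of Theorem 2 and Corollary 1

Write each $r\in\mathcal R$ as $B$ times a convex combination of $\mathcal F$. Let $\hat J_r$ be the same combination of the estimates, clipped to $[0,B]$. Then $|\hat J_r-J_r(\pi^\star)|\le B\alpha$.

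Run exponential weights over $\mathcal R$ for $K$ rounds. In round $j$, let $\lambda_j$ be the current distribution and put $r_j=\sum_r\lambda_j(r)r$. Obtain $\pi_j$ by calling the RL algorithm on $r_j$, run one episode $\tau^j$ of $\pi_j$, and give each $r$ the gain $\hat J_r-r(\tau^j)$.

For gains in $[-B,B]$, the regret is at most $B\sqrt{2K\log|\mathcal R|}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Hence, for every $r$,
$$\sum_j\Big(\hat J_r-\sum_{r'}\lambda_j(r')\hat J_{r'}\Big)\le\sum_j(r-r_j)(\tau^j)+B\sqrt{2K\log|\mathcal R|}.$$
Apply the Azuma–Hoeffding inequality to the sum on the right. With probability $1-\delta$, every $r$ satisfies
$$\sum_j\big(J_r(\pi^\star)-J_{r_j}(\pi^\star)\big)-2KB\alpha\le\sum_j\big(J_r(\pi_j)-J_{r_j}(\pi_j)\big)+2B\sqrt{2K\log(|\mathcal R|/\delta)}.$$
The last term is at most $KB\epsilon$. With probability $1-\delta$, all RL calls succeed, so that $J_{r_j}(\pi^\star)-J_{r_j}(\pi_j)\le B\epsilon$ for every $j$. The uniform mixture of $\pi_1,\dots,\pi_K$ therefore has gap at most $2B(\alpha+\epsilon)$. This proves Theorem 2.

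For the corollary, suppose first that $d_{\mathcal F}\le d_\Pi$. With suitable constants, the stated $n$ and $m$ make the bound in Theorem 1 at most $\epsilon$, and Theorem 2 applies. If $d_{\mathcal F}>d_\Pi$, output $\hat\pi$, whose gap is at most $Bp\le2B\sqrt{d_\Pi d_{\mathcal F}}/n$.

For product classes, use $B=H$, $d_\Pi\le Hd_1+\log(8/\delta)$ and $d_{\mathcal F}\le d_2+\log(8H/\delta)$, and rescale $\epsilon$. ∎

## C Proofs from Section 4

### C.1 Tools for the Lower Bounds

Unless stated otherwise, our instances have $H=2$, and only the first action matters. The initial state includes a block label $b\in[k]$. The second state records $b$ and an outcome $o\in\{-1,0,1\}$. The class $\mathcal F=\mathcal R$ consists of the functions
$$f_u=\frac{1+u_bo}2,\qquad u\in\{\pm1\}^k.$$
Define $\mu(\pi)\in\mathbb R^k$ by $\mu_j(\pi)=\mathbb E_\pi[o\,\mathbf 1\{b=j\}]$, and let $\mu^\star=\mu(\pi^\star)$. Then
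$$J_{f_u}(\pi)=\frac{1+\langle u,\mu(\pi)\rangle}2,\qquad\mathrm{Gap}(\pi)=\frac12\|\mu(\pi)-\mu^\star\|_1.$$

Given estimates with maximal error $\alpha$, the vector $\hat\mu$ that best fits them in the maximum norm satisfies $\|\hat\mu-\mu^\star\|_1\le4\alpha$. It therefore suffices to bound the $\ell_1$ risk of estimating $\mu^\star$. With known dynamics this also bounds the gap, because the learner can compute $\mu$ for its output.

**Lemma 2 (Assouad's method).** *Let $z$ be uniform on $\{\pm1\}^k$, and let $0\le\beta\le\frac18\sqrt{k/n}$. Under $\mathbb Q_z$, draw $n$ independent pairs $(b,o)$, where $b$ is uniform and $o$ is a sign with mean $\beta z_b$. Then pass them through a randomized map that does not depend on $z$. Suppose that, for each $z$, the law of the data is within total variation $1/8$ of $\mathbb Q_z$. Then every estimator of $z$ gets an expected fraction of at least $1/4$ of the coordinates wrong.*

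*Proof.* If $z$ and $z'$ differ in one coordinate, then $\mathrm{KL}(\mathbb Q_z\|\mathbb Q_{z'})\le4n\beta^2/k\le1/16$. By Pinsker's inequality and the triangle inequality, the two laws of the data are within total variation $1/2$. Each coordinate is therefore wrong with probability at least $1/4$. ∎

We apply the lemma to $\mathrm{sign}(\hat\mu)$. If $z_j\mu_j^\star\ge\beta'/k$ for all $j$, it gives $\mathbb E\|\hat\mu-\mu^\star\|_1\ge\beta'/4$.

We also need a version of the soft covering lemma (Wyner, 1975; Cuff, 2013).

**Lemma 3.** *Let $(\Theta,Y)$ be finite random variables with mutual information $I$. Draw $M=2^d$ independent copies $\Theta^1,\dots,\Theta^M$ of $\Theta$, and generate $Y$ from a uniformly chosen copy. The law of $(\Theta^1,\dots,\Theta^M,Y)$ is within total variation $3(I+1)/d+M^{-1/4}$ of the law under which $Y$ is independent of the copies.*

*Proof.* Let $\Lambda(\theta,y)=\mathbb P(y\mid\theta)/\mathbb P(y)$. The likelihood ratio between the two laws is $M^{-1}\sum_j\Lambda(\Theta^j,Y)$. Work under the independent law, and split each summand according to whether it exceeds $\sqrt M$.

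By a variance bound, the average of the small parts differs from its conditional mean given $Y$ by at most $M^{-1/4}$ in $L^1$. For the large parts, the corresponding distance is at most $2\mathbb P(\Lambda>\sqrt M)$, where the probability is under the joint law of $(\Theta,Y)$. Under that law, $\mathbb E\log\Lambda=I$ and $\mathbb E(\log\Lambda)_-\le\mathbb E\Lambda^{-1}\le1$. Markov's inequality gives $\mathbb P(\Lambda>\sqrt M)\le3(I+1)/d$. ∎

### C.2 Proof of Theorem 3

Algorithm 1 does not depend on $\delta$, so Theorem 1 can be integrated over $\delta$. The sample mean of the demonstrations has risk $O(\sqrt{k/n})$. Together these give the upper bound. The lower bound follows by taking the worst of three constructions.

**The term $\sqrt{dk}/n$.** Let $l=\lfloor d/k\rfloor$. Each block contains $l$ special initial states, each of probability $1/(2n)$. At a special state, the action $a\in\{\pm1\}$ gives $o=a$. At the remaining initial state, $o=0$. The expert's actions at the special states are independent fair signs.

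Let $U_j$ be the number of special states of block $j$ that are absent from the demonstrations. Then $U_j\le l$ and $\mathbb EU_j\ge l/2$. Given the data, the unseen signs remain independent and fair. By symmetry and Khintchine's inequality, their sum has expected distance at least $\sqrt{U_j/2}\ge U_j/\sqrt{2l}$ from any constant. Thus
$$\mathbb E\|\hat\mu-\mu^\star\|_1\ge\frac k{2n}\cdot\frac{l/2}{\sqrt{2l}}\ge\frac{\sqrt{dk}}{8n}.\tag{4}$$
The dynamics in this construction are known.

For part (b), take $d=d_1H/2$ and $k=d_2$. Number the special states, and let state $i$ persist until step $\lceil i/d_1\rceil$. The action at that step leads to the absorbing state $(b,o)$. All policies in $\Pi$ play $+1$ elsewhere, so $|\Pi_h|\le2^{d_1}$. Let $\mathcal R_h=\{f_u\}$ for $h>H/2$ and $\mathcal R_h=\{0\}$ otherwise. The gap is now $\frac H4\|\mu(\pi)-\mu^\star\|_1$, and (4) proves (b).

**The term $\sqrt{k/m}$.** Use a single action, a uniform block, and a sign $o$ with mean $\beta z_b$. Apply Lemma 2 with $n+m$ in place of $n$ and $\beta=\frac18\sqrt{k/(n+m)}$.

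**The middle term.** By (4), we may assume that $d\ge100$. For a small constant $c$, put
$$p=\frac{cd}{n\log(en)},\qquad\gamma=\min\Big\{\sqrt{\frac nm},\ \frac1{8p}\sqrt{\frac kn}\Big\}.$$
The initial state $x=(b,i)$ is uniform on $[k]\times[N]$, where $N$ will tend to infinity. Draw $2^d$ tables $\theta\in\{0,1\}^{[k]\times[N]}$ with independent Bernoulli$(p)$ entries. Each table defines the policy $x\mapsto\theta_x$, and these policies form $\Pi$.

Choose the expert's table $\theta$ uniformly among them. Action $1$ gives a fair sign. Action $0$ gives a sign with mean $\gamma z_b(p-\theta_x)$. With probability tending to one, at least half the entries of $\theta$ in each block are zero. In that case, $z_j\mu_j^\star\ge\gamma p/(2k)$ for all $j$.

We may assume that every episode plays action $0$, since the learner can simulate action $1$ itself. Condition on the $n+m$ initial states, which are distinct with probability tending to one. Apply Lemma 3, with $\Theta$ the entries of a table at these states and $Y$ the observed actions and outcomes.

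A demonstration contributes at most the entropy of one entry to the mutual information. An episode contributes at most $\gamma^2p$, by the $\chi^2$ bound on relative entropy. For small enough $c$,
$$I\le np\log(e/p)+m\gamma^2p\le cd\,(4+\log(1/c))\le d/100.$$
For large $N$, the tables and data are therefore within total variation $1/8$ of an experiment in which every observation uses a fresh Bernoulli$(p)$ entry, independent of the tables.

In that experiment, episodes give fair signs. A demonstration gives action $0$ and a sign with mean $\gamma pz_b$ with probability $1-p$. Otherwise it gives action $1$ and a fair sign. Lemma 2 applies with $\beta=\gamma p$ and yields
$$\mathbb E\|\hat\mu-\mu^\star\|_1\ge\frac{\gamma p}8-o(1)\gtrsim\min\Big\{\frac d{\sqrt{nm}\,\log(en)},\ \sqrt{\frac kn}\Big\}.$$
The bound holds on average over $\Pi$ for learners that know $\Pi$, so it holds for some fixed class. ∎

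### C.3 Proof of Theorem 4

Let $P^\pi$ be the law of the trajectory under $\pi$, and let $\hat\pi$ maximize the likelihood of the actions in $\mathcal D_1$. Write $\Delta(\pi)=\sum_\tau\big(\sqrt{P^\pi(\tau)}-\sqrt{P^{\pi^\star}(\tau)}\big)^2$.

By Markov's inequality for the square root of the likelihood ratio, a fixed $\pi$ has likelihood at least that of $\pi^\star$ with probability at most $(1-\Delta(\pi)/2)^{n/2}$. Hence $\Delta:=\Delta(\hat\pi)\le4d_\Pi/n$, except with probability $\delta/8$. Condition on such a $\mathcal D_1$.

For nonnegative $x$ and $y$, expanding $(\sqrt x-2\sqrt y)^2\ge0$ gives
$$(x-2y)_+\le2(\sqrt x-\sqrt y)^2.\tag{5}$$
Consequently, for every function $\varphi$ with values in $[0,9]$,
$$\mathbb E_{\pi^\star}\varphi\le2\mathbb E_{\hat\pi}\varphi+18\Delta,\qquad\mathbb E_{\hat\pi}\varphi\le2\mathbb E_{\pi^\star}\varphi+18\Delta.\tag{6}$$

**Lemma 4.** *Fix $f$ and a policy $\pi_0$. Let $S_h=\sum_{j\le h}A_j^{\pi_0}$, and let $T$ be the first $h$ with $|S_h|>1$, or $H$ if there is none. Define $\psi=S_T+f-Q_T^{\pi_0}$. Then:*

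1. *$|\psi|\le3$ and $\mathbb E_{\pi_0}\psi^2\le4\sigma_f^2(\pi_0)$;*
2. *$\mathbb E_\pi(f-\psi)=J_f(\pi_0)$ for every policy $\pi$;*
3. *$\sigma_f^2(\pi)\le\mathbb E_\pi\psi^2$ for every policy $\pi$.*

*Proof.* If the threshold is never crossed, then $\psi=S_H$, because $Q_H^{\pi_0}=f$. Otherwise $1<|S_T|\le2$ and $|f-Q_T^{\pi_0}|\le1$. Thus $|\psi|\le\min\{3,2|S_T|\}$. Under $\pi_0$, the process $S_h$ is a martingale, so $\mathbb E_{\pi_0}S_T^2\le\sigma_f^2(\pi_0)$. This proves the first claim.

Next, $Q_{h+1}^{\pi_0}-S_{h+1}=V_{h+1}^{\pi_0}-S_h$. Under any policy, its expectation given $(\tau_h,a_h)$ is $Q_h^{\pi_0}-S_h$. Thus $Q_h^{\pi_0}-S_h$ is a martingale with mean $J_f(\pi_0)$, and optional stopping proves the second claim.

For the third claim, multiply the action probabilities of $\pi$ at step $h$ by $1+A_h^\pi$. The result is again a policy. Applying the second claim to both policies gives $\mathbb E_\pi[(f-\psi)A_h^\pi]=0$. Since $\mathbb E_\pi[fA_h^\pi]=\mathbb E_\pi(A_h^\pi)^2$ and the advantages are orthogonal under $\pi$,
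$$\sigma_f^2(\pi)=\mathbb E_\pi\Big[\psi\sum_hA_h^\pi\Big]\le(\mathbb E_\pi\psi^2)^{1/2}\sigma_f(\pi).\qquad∎$$

Applying the lemma with $\pi_0=\pi^\star$ and $\pi=\hat\pi$, and using (6), gives
$$\sigma_f^2(\hat\pi)\le8\sigma^2+18\Delta.\tag{7}$$
From now on, $\psi$ denotes the function of Lemma 4 for $\pi_0=\hat\pi$.

**Part (a).** For each demonstration in $\mathcal D_2$ and each $h$, estimate $Q_h^{\hat\pi}$ and $V_h^{\hat\pi}$ by averaging $Hn$ independent continuations of $\hat\pi$. Form $\tilde S_h$ and the stopping time $T$ from these estimates. Set $\tilde\psi=\tilde S_T+f-\tilde Q'_T$, where $\tilde Q'_h$ is a second, independent estimate of $Q_h^{\hat\pi}$. The same continuations serve all $f$.

Enlarge the filtration at step $h$ by the simulations that define $\tilde S_h$. The proof of the first two claims of Lemma 4 then gives $|\tilde\psi|\le3$ and
$$\mathbb E_{\pi^\star}\tilde\psi=J_f(\pi^\star)-J_f(\hat\pi),\qquad\mathbb E_{\hat\pi}\tilde\psi^2\le4\big(\sigma_f^2(\hat\pi)+1/n\big).$$
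Here we used that simulation adds variance at most $1/(Hn)$ to each increment. Apply (6) to $\varphi(\tau)=\mathbb E[\tilde\psi^2\mid\tau]$ and use (7) to obtain $\mathbb E_{\pi^\star}\tilde\psi^2\lesssim\sigma^2+d_\Pi/n$.

Let $\hat J_f$ be the average of $\tilde\psi$ over $\mathcal D_2$ plus the average of $f$ over $n^2$ episodes of $\hat\pi$. Bernstein's and Hoeffding's inequalities, with a union bound over $f$, prove (a).

**Part (b).** On episodes of $\hat\pi$, define
$$\omega_\pi(\tau)=\min\Big\{\prod_h\frac{\pi(a_h\mid\tau_h)}{\hat\pi(a_h\mid\tau_h)},\,2\Big\}-1\in[-1,1].$$
Set $\omega_\pi=0$ wherever the denominator vanishes. This function does not involve the dynamics.

The measure $P^\pi-(1+\omega_\pi)P^{\hat\pi}$ equals $(P^\pi-2P^{\hat\pi})_+$ and has mass $\kappa_\pi=-\mathbb E_{\hat\pi}\omega_\pi$. Therefore, for any bounded $\varphi$,
$$\big|\mathbb E_\pi\varphi-\mathbb E_{\hat\pi}\varphi-\mathbb E_{\hat\pi}[\omega_\pi\varphi]\big|\le\|\varphi\|_\infty\kappa_\pi.\tag{8}$$
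By (5), $\kappa_{\pi^\star}\le2\Delta$.

For $e=(\pi,\zeta)\in\Pi\times\{\pm1\}$ and $y\in[-3,3]$, let
$$L_e(y,\tau)=y^2+n\,\omega_\pi(\tau)\big(\zeta(f(\tau)-y)+4\big).$$
This function is convex in $y$ and bounded by $17n$ in absolute value. By Lemma 4 and (8) with $\varphi=f-\psi$,
$$\mathbb E_{\hat\pi}L_e(\psi(\tau),\tau)\le\mathbb E_{\hat\pi}\psi^2\qquad\text{for every }e.\tag{9}$$

Run exponential weights over $e$ on $m=n^4$ episodes $\tau^t$ of $\hat\pi$. Given the current distribution $\lambda_t$, let $\psi_t(\tau)$ minimize $\sum_e\lambda_t(e)L_e(y,\tau)$ over $y\in[-3,3]$. Give each $e$ the gain $L_e(\psi_t(\tau^t),\tau^t)$. The regret bound and the choice of $\psi_t$ imply that, for every $e$,
$$\sum_tL_e(\psi_t(\tau^t),\tau^t)\le\sum_t\sum_{e'}\lambda_t(e')L_{e'}(\psi(\tau^t),\tau^t)+O\big(n\sqrt{md_\Pi}\big).$$
Apply the Azuma–Hoeffding inequality to both sides, then use (9) and convexity. With probability $1-\delta/4$, for all $f$ and $e$, the average $\bar\psi=\frac1m\sum_t\psi_t$ satisfies
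$$\mathbb E_{\hat\pi}L_e(\bar\psi(\tau),\tau)\le\mathbb E_{\hat\pi}\psi^2+\xi,\qquad\xi\lesssim\frac{d_\Pi+d_{\mathcal F}}n.$$

First take $e=(\hat\pi,1)$, for which $\omega_{\hat\pi}=0$. Together with Lemma 4, (6) and (7), this gives
$$\mathbb E_{\pi^\star}\bar\psi^2\lesssim\sigma^2+(d_\Pi+d_{\mathcal F})/n.$$
Next take $e=(\pi^\star,\pm1)$. This gives $|\mathbb E_{\hat\pi}[\omega_{\pi^\star}(f-\bar\psi)]|\le4\kappa_{\pi^\star}+(9+\xi)/n$. By (8),
$$\big|\mathbb E_{\pi^\star}(f-\bar\psi)-\mathbb E_{\hat\pi}(f-\bar\psi)\big|\le8\kappa_{\pi^\star}+\frac{9+\xi}n\lesssim\frac{d_\Pi+d_{\mathcal F}}n.$$

Let $\hat J_f$ be the average of $\bar\psi$ over $\mathcal D_2$ plus the average of $f-\bar\psi$ over $n^4$ fresh episodes of $\hat\pi$. The last display bounds its bias. Bernstein's and Hoeffding's inequalities complete the proof. ∎

### C.4 Proof of Theorem 5

**Part (a).** The second term follows from (4). For the first, let the block be uniform, and let action $a\in\{\pm1\}$ give a sign with mean $\sigma a$. The expert's action has mean $\beta z_b$, where $\beta=\frac18\sqrt{k/n}$.

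There are $2^k\le2^d$ such experts. Each has $\sigma_f(\pi^\star)\le\sigma$ and $\mu^\star=\sigma\beta z/k$. Lemma 2, applied to the pairs $(b,a)$, gives $\ell_1$ risk at least $\sigma\beta/4$.

**Part (b).** By (a), it suffices to prove the bound $\min\{\sqrt{k/n},\,d/(n\log(2m))\}$ for $\sigma=0$.

*Construction.* Let $q$ be the least power of two with $q\ge10^4(n+m)^2$, and let $D=\lfloor d/(2\log_2q)\rfloor$. If $D<2$, the bound follows from (4), so assume that $D\ge2$. Let $p$ be the largest multiple of $1/q$ not exceeding
$$\min\Big\{\frac D{100n},\ \frac18\sqrt{\frac kn}\Big\}.$$
Then $p$ is at least half this minimum, and $p\ge1/(200n)$.

The initial state $(b,x)$ is uniform on $[k]\times\mathbb F_q$, and the actions are $\mathbb F_q\cup\{+,-\}$. Draw independent uniform polynomials $g$ and $g'$ of degree less than $D$ over $\mathbb F_q$. Call $x$ *flagged* if $g'(x)$ lies in a fixed set of size $pq$. The outcomes are as follows.

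- Actions $+$ and $-$ give $o=1$ and $o=-1$.
- At a flagged $x$, action $g(x)$ gives $o=z_b$.
- In every other case, $o$ is a fair sign.

The expert plays $g(x)$ at flagged points and a uniform element of $\mathbb F_q$ elsewhere. There are at most $q^{2D}\le2^d$ such policies, and $\sigma_f(\pi^\star)=0$ for all $f$. Every reward in $\mathrm{conv}(\mathcal R)$ is maximized by a known policy that uses only $+$ and $-$. Thus Assumption 1 holds with $m_{\rm RL}=0$.

We have $\mu^\star=\bar pz/k$, where $\bar p$ is the fraction of flagged points. The flags are pairwise independent, so Chebyshev's inequality gives $\mathbb P(\bar p<p/2)\le4/(pq)\le1/50$.

*Episodes reveal almost nothing.* Draw all $n+m$ initial states in advance. Their values of $x$ are distinct except with probability $10^{-4}$. By Markov's inequality, fewer than $D$ demonstrations are flagged except with probability $1/100$. Condition on initial states and on a polynomial $g'$ for which both properties hold.

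Consider a modified experiment in which the learner's actions in $\mathbb F_q$ always give fair signs. Its transcript depends on $g$ only through the values at the flagged demonstrations. These values, together with the value at any one further point, are independent and uniform. It follows that all demonstrated actions are independent and uniform. It also follows that each episode plays $g(x)$, which we call a *hit*, with probability $1/q$. The true and modified experiments can be coupled to agree unless there is a hit, which has probability at most $m/q$.

*The flags are nearly independent.* Given distinct initial states, the flags of the demonstrations are $D$-wise independent. Fix a set of $s<D$ demonstrations, and consider the probability that exactly this set is flagged. By the Bonferroni inequalities, it differs from its value under full independence by at most $\binom{n-s}{D-s}p^D$. Under either law, at least $D$ flags occur with probability at most $\binom nDp^D$. Summing over sets, the total variation distance from independent flags is at most
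$$\binom nD(2p)^D\le\Big(\frac{2enp}D\Big)^D\le0.06.$$

*Conclusion for estimation.* Combining these bounds, the data are within total variation $1/8$ of an experiment with uniform demonstrated actions, demonstrated signs of mean $pz_b$, and an environment for episodes that does not depend on $z$. Lemma 2 applies with $\beta=p$.

Let $G$ be the event that the values of $x$ are distinct, fewer than $D$ demonstrations are flagged, there is no hit, and $\bar p\ge p/2$. Then $\mathbb P(G)\ge7/8$, so every estimator satisfies
$$\mathbb E\big[\|\hat\mu-\mu^\star\|_1\mathbf 1_G\big]\ge\frac p2\Big(\frac14-\frac18\Big)=\frac p{16}.\tag{10}$$

*Conclusion for imitation.* Let $\pi$ be the output policy, and let $\kappa$ be the probability that it plays $g(x)$ at a fresh initial state. In the modified experiment, $g(x)$ is uniform and independent of the output for all but at most $D-1$ values of $x$. Hence
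$$\mathbb E[\kappa\mathbf 1_G]\le D/q\le p/200.\tag{11}$$
The learner can compute the vector $\hat\mu$ that $\pi$ would have if all actions in $\mathbb F_q$ gave fair signs, and $\|\hat\mu-\mu(\pi)\|_1\le\kappa$. By (10) and (11),
$$2\,\mathbb E\,\mathrm{Gap}(\pi)\ge\frac p{16}-\frac p{200}.$$
This proves the bound. ∎

### C.5 Proof of Proposition 2

Use the same $q$, $D$ and $g$ as in the preceding proof, and put $p=D/(100n)$. The assumption on $d$ ensures that $D\ge2$.

The initial state consists of a uniform $x\in\mathbb F_q$ and an independent, visible Bernoulli$(p)$ flag. The expert plays $g(x)$ when the flag is on and $0$ otherwise. The second state records whether the flag was on and $g(x)$ was played. The reward is one in that case and zero otherwise, so the expert's value is $p$.

Couple the interaction to a modified one in which the learner's episodes always fail. Let $G$ be the event that the values of $x$ are distinct, fewer than $D$ demonstrations are flagged, and there is no hit. As above, $\mathbb P(G)\ge7/8$ and (11) holds.

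The output policy has value at most $\min\{p,\kappa\}$, so its expected value is at most $p/8+p/200$. The expected gap is therefore at least $p/2\gtrsim d/(n\log(2m))$. ∎
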